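\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Smallest Intersecting Balls with an Optimal Number of\\ Linear Optimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of approximating the smallest ball that meets each of $n$ compact convex objects in $\R^d$. Zheng and Tan compute a $(1+\eps)$-approximation in $O(R^2(S+nd)\log n/\eps^2)$ time, where $R$ is the ratio of the input diameter to the optimal radius and $S$ is the time to optimize one linear function over each object. We give a deterministic algorithm that takes $O(R^2(S+nd)/\eps)$ time under the same assumptions. In high dimensions its number of linear optimizations is optimal up to a constant factor, even among randomized algorithms that only estimate the radius. For explicitly given polytopes, boxes, balls and ellipsoids, we also make the dependence on $R$ linear. For the soft-margin problem we remove the factor $\log n$ and show that the remaining factor $R^2/\eps^2$ is necessary. The main tool is an extragradient method in which every object is updated on its own clock.
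\end{abstract}

\section{Introduction}

The \emph{smallest intersecting ball} (SIB) problem takes compact convex objects $\Omega_1,\dots,\Omega_n\subset\R^d$ and asks for the least radius $r^*$ of a ball that meets all of them. For single points it is the smallest enclosing ball problem. For two polytopes it is the polytope distance problem behind support vector machines. Its soft-margin variant, Soft-SIB, lets the ball miss an object at a cost proportional to the gap.

Zheng and Tan~\cite{ZT} treated both problems for arbitrary objects in arbitrary dimension. Their algorithms access the input through a subroutine that minimizes one linear function over each object. We call one execution of it a \emph{batch}, and write $O(S)$ for its running time. With $D$ the diameter of the input and $R=D/r^*$, their main theorem gives a $(1+\eps)$-approximate SIB in $O(R^2(S+nd)\log n/\eps^2)$ time. This paper determines how many batches are needed in high dimensions, and attains that number with only $O(nd)$ additional work per batch.

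\begin{table}[t]
\centering\small
\caption{Running times, up to constant factors}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Problem & Zheng and Tan~\cite{ZT} & This paper\\
\hline\hline
SIB of general objects, \S\ref{sec:sib} & $R^2(S+nd)\log n/\eps^2$ & $R^2(S+nd)/\eps$ \ $^\dag$\\
Convex polytopes, \S\ref{sec:poly} & $R^2(N+nd)\log n/\eps^2$ & $R\sqrt{\log m}\,(N+nd)/\eps$\\
Reduced polytopes, \S\ref{sec:red} & $R^2(N+nd)\log n/\eps^2$ & $\min\{R^2,\bar R\sqrt{\log m}\}(N+nd)/\eps$\\
Segments, boxes, balls, \S\ref{sec:ball} & $R^2nd\log n/\eps^2$ & $Rnd/\eps$\\
Ellipsoids, \S\ref{sec:ell} & $nd^\omega+R^2nd^2\log n/\eps^2$ & $nd^\omega+Rnd^2/\eps$\\
\hline
Soft-SIB of general objects, \S\ref{sec:soft} & $R^2(S+nd)\log n/\eps^2$ & $R^2(S+nd)/\eps^2$ \ $^\dag$\\
\hline
\end{tabular}

\smallskip
\parbox{.95\linewidth}{\footnotesize
Note: $N$ counts the nonzero input coordinates, and $m\ge2$ bounds the number of points per polytope. $\bar R$ is the diameter of the generating points divided by $r^*$. $\omega$ is any constant above the matrix multiplication exponent. For Soft-SIB, $R$ is $D$ divided by the optimal value.

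$^\dag$ The number of batches is optimal in high dimensions (\S\ref{sec:lower}).}
\end{table}

\medskip
\noindent\textbf{\emph{Contributions.}}
Our main result, Theorem~\ref{thm:main}, is a deterministic $(1+\eps)$-approximation algorithm for SIB with running time
\[
O\Big(\frac{R^2(S+nd)}{\eps}\Big).
\]
It saves a factor $(\log n)/\eps$ over~\cite{ZT}, uses the same subroutine, and needs neither $D$ nor $r^*$ in advance. Theorem~\ref{thm:lower} shows that every randomized algorithm needs $\Omega(n\min\{R^2/\eps,d\})$ single-object linear optimizations. So for $d\ge R^2/\eps$ the complexity is $\Theta(nR^2/\eps)$ linear optimizations, or $\Theta(R^2/\eps)$ batches.

Explicit objects are not subject to this lower bound, and for them Theorem~\ref{thm:prox} gives a linear dependence on $R$. Soft-SIB turns out to be harder than SIB: its worst-case complexity in high dimensions is $\Theta(R^2/\eps^2)$ batches (Theorems~\ref{thm:soft} and~\ref{thm:lower}). Table~\ref{tab} lists the running times.

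Both SIB algorithms rest on a strategy for an online problem that we call the \emph{balancing game}. In every round the player receives $n$ constraints and picks a point. Our strategy either keeps the accumulated violation of each constraint below $20$, whatever $n$ is, or proves that the constraints are inconsistent. It uses a barrier potential in place of exponential weights. A barrier forces tiny steps as soon as one constraint comes near the wall, so we let each constraint take steps of its own length, proportional to the square of its slack. With an inverse-square barrier, the total rate of updates is then proportional to the potential itself, which stays bounded. A round therefore costs linear time.

\medskip
\noindent\textbf{\emph{Related Work.}}
The closest work is~\cite{ZT}, which also surveys exact algorithms in fixed dimension. From it we take the model, the doubling of a guess for $D$, and the search by thirds. For two objects, $O(R^2/\eps)$ linear optimizations were known to suffice by Gilbert's algorithm~\cite{Gil,GJ}; see also~\cite{BPW}. For points, $O(nd/\eps)$ time is classical~\cite{Yil}. Point sets and pairs of explicit polytopes admit faster specialized methods (see, e.g., \cite{ALY,CJJS,KOS}), which we do not improve. Cutting-plane methods such as~\cite{DJLPY} have logarithmic dependence on $1/\eps$, but their oracle counts grow with $d$.

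The outer loop of our main algorithm is the fully composite Frank--Wolfe method of Doikov and Nesterov~\cite{DN} and Vladarean et al.~\cite{VDJF}. Applied to $\max_i\|z-v_i\|^2$, it already needs only $O(R^2/\eps)$ iterations. However, each iteration must minimize a maximum of $n$ affine functions of $z$, and doing so by a standard first-order method cancels the gain over~\cite{ZT}. We replace this subproblem with a single round of the balancing game.

For objects with cheap projections, An et al.~\cite{AGNR} applied smoothing to SIB. In that setting smoothing~\cite{Nes} and mirror prox~\cite{Nem} give rates of order $\sqrt{\log n}/\eps$, so for segments, boxes and balls our gain over standard tools is the logarithmic factor. Barakat et al.~\cite{BLLV} obtained $\widetilde O(1/\eps)$ iterations for symmetric cone games in which both players use entropic updates. This does not cover objects given by linear optimization. Moreover, a sum of regularizers over $n$ objects has range growing with $n$. Sherman's area convexity~\cite{She} overcomes the analogous obstacle for box constraints at a logarithmic cost; we use separate clocks instead.

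The balancing strategy combines known ingredients: the extragradient step~\cite{Kor,Nem}, inverse-polynomial potentials as used in online learning~\cite{AB}, and the idea of multirate integration~\cite{GW}. Yu and Neely~\cite{YN} obtained bounded accumulated violation for fixed constraints, with a bound that depends on norms of the whole constraint vector. We are not aware of an earlier bound that is independent of $n$ at linear cost per round. Our lower bounds combine the simplex instances known for Frank--Wolfe methods~\cite{GJ,Lan} with the hidden-sign technique of~\cite{BGP}.

\medskip
\noindent\textbf{\emph{Outline.}}
Section~\ref{sec:pre} proves two inequalities, which Section~\ref{sec:game} uses to solve the balancing game. Sections~\ref{sec:sib} and~\ref{sec:soft} give the algorithms for SIB and Soft-SIB. The lower bounds are in Section~\ref{sec:lower}, and open questions are in Section~\ref{sec:disc}.

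\section{Prox representations and cone barriers}\label{sec:pre}

Unmarked norms are Euclidean. We write $B(z,r)$ for a closed ball, $\B$ for the unit ball of $\R^d$, and $\Pi_W$ for the projection onto a closed convex set $W$. Time is counted in real arithmetic operations, including square roots, rounding and, for polytopes, exponentials.

\subsection{Prox representations}

A \emph{prox representation} of a compact convex set $W$ consists of a compact convex set $Q$, an affine map $M$ with $M(Q)=W$, a continuous convex function $\varphi$ on $Q$, and a base point $b^0\in Q$. Put
\[
V(a,b)=\varphi(b)-\varphi(a)-\ip{\nabla\varphi(a)}{b-a},\qquad
\prox_a(h)=\argmin_{b\in Q}\big\{\ip{h}{M(b)}+V(a,b)\big\}.
\]
We require that $\varphi$ be differentiable on a set $Q'\subseteq Q$ that contains $b^0$ and is closed under prox steps, and that
\begin{equation}\label{eq:sc}
V(a,b)\ge\tfrac12\|M(a)-M(b)\|^2\qquad(a\in Q',\ b\in Q).
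\end{equation}
The representation has \emph{size} at most $\Theta$ if $V(b^0,b)\le\Theta^2/2$ on $Q$. In that case $W\subseteq B(M(b^0),\Theta)$. Translating $W$ preserves the size. Replacing $(M,\varphi)$ by $(cM,c^2\varphi)$, for $c>0$, represents $cW$ with size at most $c\Theta$. The \emph{Euclidean representation} has $Q=W$, $M=\mathrm{id}$ and $\varphi=\frac12\|\cdot\|^2$, so that $\prox_a(h)=\Pi_W(a-h)$.

We need the extragradient inequality of~\cite{Nem} in a form that allows several predictions before one correction.

\begin{lemma}\label{lem:eg}
Let $a\in Q'$ and let $h_k,\hat h_k$ be vectors, for $k=1,\dots,K$. Put $b_k=\prox_a(h_k)$ and $a^+=\prox_a(\frac1K\sum_k\hat h_k)$. Then for all $b\in Q$,
\[
\frac1K\sum_k\ip{\hat h_k}{M(b_k)-M(b)}\le V(a,b)-V(a^+,b)+\frac1{2K}\sum_k\|\hat h_k-h_k\|^2 .
\]
\end{lemma}

\begin{proof}
The optimality condition for $a'=\prox_a(h)$ reads
\[
\ip{h}{M(a')-M(b)}\le\ip{\nabla\varphi(a')-\nabla\varphi(a)}{b-a'}=V(a,b)-V(a',b)-V(a,a').
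\]
This gives the first two inequalities below, and \eqref{eq:sc} gives the third:
\begin{align*}
\textstyle\frac1K\sum_k\ip{\hat h_k}{M(a^+)-M(b)}&\le V(a,b)-V(a^+,b)-V(a,a^+),\\
\ip{h_k}{M(b_k)-M(a^+)}&\le V(a,a^+)-V(b_k,a^+),\\
\ip{\hat h_k-h_k}{M(b_k)-M(a^+)}&\le\tfrac12\|\hat h_k-h_k\|^2+V(b_k,a^+).
\end{align*}
Average the last two over $k$ and add them to the first.
\end{proof}

\subsection{Cone barriers}

Let $\K$ be a closed convex cone, with polar $\K^\circ=\{p:\ip pY\le0\ \forall Y\in\K\}$. By Moreau's decomposition, $\pi(Y)=Y-\Pi_\K(Y)$ is the projection onto $\K^\circ$, so $\pi$ is $1$-Lipschitz. The function $\|\pi(Y)\|^2=\dist(Y,\K)^2$ is convex with gradient $2\pi(Y)$. Define the \emph{slack} $s$ and, where $s>0$, the \emph{barrier} $\Phi$ and the \emph{price} $p$:
\[
s(Y)=1-\|\pi(Y)\|^2,\qquad \Phi(Y)=s(Y)^{-2},\qquad p(Y)=\nabla\Phi(Y)=4s(Y)^{-3}\pi(Y)\in\K^\circ .
\]
Since $s$ is concave, $\Phi$ is convex.

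\begin{lemma}\label{lem:bar}
Suppose $s_0=s(Y)>0$ and $\|\hat Y-Y\|\le s_0/20$. Then $\frac78s_0\le s(\hat Y)\le\frac98s_0$, and
\[
\Phi(\hat Y)-\Phi(Y)\le\ip{p(\hat Y)}{\hat Y-Y}-\frac{s_0^4}{100}\|p(\hat Y)-p(Y)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $U=B(Y,s_0/20)$. For $Z\in U$ we have $|s(Z)-s_0|\le\frac{s_0}{20}(2+\frac1{20})\le s_0/8$, which proves the first claim. In particular $\|\pi\|<1$ on $U$, so $s$ is $2$-Lipschitz there. With $s_1=\frac78s_0$, the Lipschitz constant of $p$ on $U$ is thus at most
\[
4s_1^{-3}+24s_1^{-4}\le28s_1^{-4}\le L:=50s_0^{-4}.
\]
The convex function $G(Z)=\Phi(Z)-\ip{p(\hat Y)}{Z}$ is minimized at $\hat Y$. Its gradient at $Y$ is $g=p(Y)-p(\hat Y)$, and $\|g\|\le L\|Y-\hat Y\|$, so $Y-g/L\in U$. Hence $G(\hat Y)\le G(Y-g/L)\le G(Y)-\|g\|^2/(2L)$, which is the second claim.
\end{proof}

\section{Balancing games}\label{sec:game}

Fix a closed convex cone $\K\subseteq\R^{d'}$, with $d'\le d+1$, onto which one can project in $O(d)$ time. There are $n$ \emph{blocks}. Block $i$ has a set $W_i\subset\R^{d'}$ with a prox representation $(Q_i,M_i,\varphi_i,b_i^0)$ of size at most $1$. A prox step and an evaluation of $M_i$ take $O(P_i)$ time, for a known number $P_i$, and we put $P=\sum_iP_i$.

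In round $t=1,2,\dots$, an adversary who has seen all earlier answers presents affine maps $f_{i,t}:\R^d\to\R^{d'}$, $i\in[n]$, such that
\begin{equation}\label{eq:norm}
\|f_{i,t}(x)+u\|\le1\qquad(x\in\B,\ u\in W_i).
\end{equation}
Comparing $x$ with $-x$ shows that the linear part $A_{i,t}$ of $f_{i,t}$ has operator norm at most $1$. We assume that $f_{i,t}$ and $A_{i,t}^T$ can be applied in $O(d)$ time. The player either halts or answers with a shared point $x_t\in\B$ and private points $u_{i,t}\in W_i$. The goal is to keep every sum $\sum_t(f_{i,t}(x_t)+u_{i,t})$ close to $\K$.

Our strategy uses the parameters
\[
\gamma=\frac1{20},\qquad J=8n,\qquad \mu_i=\frac1{2n}+\frac{P_i+d}{2(P+nd)},
\]
so that $\sum_i\mu_i=1$. From round to round it carries a shared anchor $w$, private anchors $a_i$ and residuals $Y_i$. Initially $w=0$, $a_i=b_i^0$ and $Y_i=0$. The \emph{potential} is $\Psi=\sum_i\mu_i\Phi(Y_i)$, initially $1$. A round is divided into $J$ \emph{ticks}. Each block partitions the ticks into its own intervals, and updates its residual only at the end of an interval. Algorithm~\ref{alg:game} gives the details. There and below, a subscript $I$ on $\mu$, $f$ or $A$ refers to the block and round of the interval $I$.

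\begin{algorithm}[t]
\caption{Round $t$ of the balancing strategy}\label{alg:game}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,J$}
 \FOR{each block $i$ with no open interval}
  \STATE Open the interval $I$ that starts at $k$ and has $\min\{J-k+1,\lfloor Js(Y_i)^2\rfloor\}$ ticks
  \STATE $\eta_I\gets|I|/J$, \quad $p_I\gets p(Y_i)$, \quad $u_I\gets M_i(\prox_{a_i}(\gamma\eta_Ip_I))$
 \ENDFOR
 \STATE $q_k\gets\gamma\sum_i\mu_iA_{i,t}^Tp(Y_i)$, \quad $y_k\gets\Pi_\B(w-q_k)$
 \FOR{each block $i$ whose open interval $I$ ends at $k$}
  \STATE $Y_i\gets Y_i+\frac\gamma J\sum_{j\in I}(f_{i,t}(y_j)+u_I)$, \quad $\hat p_I\gets p(Y_i)$\label{line:close}
  \STATE $a_i\gets\prox_{a_i}(\gamma\eta_I\hat p_I)$, and close $I$
 \ENDFOR
 \IF{$\Psi>4$}
  \STATE Cut each open interval so that it ends at $k$, run Line~\ref{line:close} for it, and \textbf{halt}
 \ENDIF
\ENDFOR
\STATE $w\gets\Pi_\B\big(w-\frac\gamma J\sum_I\mu_I|I|A_I^T\hat p_I\big)$, summing over the intervals of this round\label{line:w}
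\RETURN $x_t=\frac1J\sum_ky_k$ and $u_{i,t}=\sum_I\eta_Iu_I$, summing over this round's intervals of block $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:game}
Algorithm~\ref{alg:game} takes $O(P+nd)$ time per round and has the following properties.
\begin{enumerate}
\item[(a)] If it answers in rounds $1,\dots,T$, then for every $i$,
\[
\dist\Big(\sum_{t=1}^T\big(f_{i,t}(x_t)+u_{i,t}\big),\ \K\Big)<20 .
\]
\item[(b)] If it halts in round $T$, it provides multipliers $\lambda_{i,t}\in\K^\circ$ such that
\[
\Lambda(x,u):=\sum_{t=1}^T\sum_{i=1}^n\ip{\lambda_{i,t}}{f_{i,t}(x)+u_i}>0
\quad\text{for all }x\in\B,\ u_1\in W_1,\dots,u_n\in W_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For an interval $I$, let $Y_I$ and $\hat Y_I$ be the residual of its block before and after Line~\ref{line:close}. Put $s_I=s(Y_I)$ and $\Delta_I=\hat p_I-p_I$. For a cut interval, $|I|$ denotes the length after cutting, while $\eta_I$ keeps its original value.

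\medskip
$(i)$ \emph{The slacks stay positive.}
We use induction over the ticks. At the start of a tick we have $\Psi\le4$, since otherwise the algorithm would have halted. So $s(Y_i)^{-2}\le4/\mu_i\le J$, and every interval that is opened is nonempty. Each tick $k$ lies in exactly one interval of each block, and
\begin{equation}\label{eq:inv}
\sum_{I\ni k}\mu_Is_I^{-2}\le4,\qquad\qquad \frac{|I|}J\le\eta_I\le s_I^2\le s_I .
\end{equation}
By \eqref{eq:norm}, $\|\hat Y_I-Y_I\|\le\gamma|I|/J\le s_I/20$. Thus Lemma~\ref{lem:bar} applies to every interval, and the new slack is positive.

After $T$ answered rounds, $Y_i=\gamma\sum_t(f_{i,t}(x_t)+u_{i,t})$ because the maps are affine. Positive slack means $\dist(Y_i,\K)<1$. As $\K$ is a cone, this proves (a).

\medskip
$(ii)$ \emph{Running time.}
We store the prefix sums of the $y_k$ and keep the open intervals in buckets indexed by their last tick. We compute $q_1$ in $O(nd)$ time, and then update $q_k$ and $\Psi$ whenever a residual changes. A tick then costs $O(d)$, and an interval of block $i$ costs $O(P_i+d)$.

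The ticks, together with the last interval of each block in the round, cost $O(P+nd)$. Every other interval has $|I|=\lfloor Js_I^2\rfloor\ge Js_I^2/2$. Spread its cost $P_i+d\le2\mu_i(P+nd)$ evenly over its ticks. By \eqref{eq:inv}, tick $k$ is charged at most
\[
\frac{4(P+nd)}J\sum_{I\ni k}\mu_Is_I^{-2}\le\frac{16(P+nd)}J .
\]
Summing over the at most $J$ ticks gives the time bound.

\medskip
$(iii)$ \emph{Growth of the potential.}
Suppose the algorithm halts. The potential exceeded $4$ before the cut, and the cut multiplies each slack by at most $9/8$. So the final potential satisfies $\Psi_{\rm end}>4(8/9)^2>3$. Define
\[
\lambda_{i,t}=\frac{\gamma\mu_i}{J}\sum_{I\text{ of block }i\text{ in round }t}|I|\,\hat p_I\in\K^\circ,
\qquad
\hat q_k=\gamma\sum_{I\ni k}\mu_IA_I^T\hat p_I,
\qquad
\mathcal E=\sum_I\mu_Is_I^4\|\Delta_I\|^2 .
\]
Unrestricted sums over $I$ or $k$ now range over the whole run. Fix $x\in\B$ and $u_i=M_i(b_i)\in W_i$. For an interval $I$ of block $i$,
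\[
\hat Y_I-Y_I=\frac\gamma J\sum_{k\in I}\big[(f_I(x)+u_i)+A_I(y_k-x)+(u_I-u_i)\big].
\]
Multiply the inequality of Lemma~\ref{lem:bar} by $\mu_I$ and sum over all intervals. The left side telescopes, and we obtain
\begin{equation}\label{eq:energy}
\Psi_{\rm end}-1\le\Lambda(x,u)
+\underbrace{\frac1J\sum_k\ip{\hat q_k}{y_k-x}}_{X_1}
+\underbrace{\sum_i\mu_i\sum_{I\text{ of block }i}\frac{\gamma|I|}J\ip{\hat p_I}{u_I-u_i}}_{X_2}
-\frac{\mathcal E}{100}.
\end{equation}

\medskip
$(iv)$ \emph{The shared term.}
We have $\hat q_k-q_k=\gamma\sum_{I\ni k}\mu_IA_I^T\Delta_I$. By Cauchy--Schwarz and \eqref{eq:inv},
\[
\|\hat q_k-q_k\|^2\le\gamma^2\Big(\sum_{I\ni k}\mu_I\|\Delta_I\|\Big)^2\le4\gamma^2\sum_{I\ni k}\mu_Is_I^2\|\Delta_I\|^2 .
\]
In a complete round, Line~\ref{line:w} is the prox step from $w$ along the average of that round's vectors $\hat q_k$. So Lemma~\ref{lem:eg} applies to the round, with $K=J$ and the Euclidean representation of $\B$. For the last round, which has $K\le J$ ticks, we apply the lemma, drop the term $-V(a^+,b)$, and multiply by $K/J\le1$. The divergences telescope, and
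\[
X_1\le\frac12\|x\|^2+\frac1{2J}\sum_k\|\hat q_k-q_k\|^2
\le\frac12+2\gamma^2\sum_I\mu_I\frac{|I|}Js_I^2\|\Delta_I\|^2\le\frac12+2\gamma^2\mathcal E .
\]

\medskip
$(v)$ \emph{The private terms.}
Let $I$ be an interval of block $i$ that is opened with anchor $a$, and let $a^+=\prox_a(\gamma\eta_I\hat p_I)$. Lemma~\ref{lem:eg} with $K=1$, together with $\eta_I\le s_I^2$, gives
\[
\gamma\eta_I\ip{\hat p_I}{u_I-u_i}\le V_i(a,b_i)-V_i(a^+,b_i)+\tfrac12\gamma^2s_I^4\|\Delta_I\|^2 .
\]
If $I$ is not cut, then $\eta_I=|I|/J$ and $a^+$ is the next anchor. If $I$ is cut, it is the last interval of its block; we drop $-V_i(a^+,b_i)$ and multiply by $|I|/(J\eta_I)\le1$. Since $V_i(b_i^0,b_i)\le\frac12$ and $\sum_i\mu_i=1$, summation yields $X_2\le\frac12+\frac12\gamma^2\mathcal E$.

Finally, $\frac52\gamma^2=\frac1{160}<\frac1{100}$. Hence \eqref{eq:energy} gives $\Lambda(x,u)\ge\Psi_{\rm end}-2>0$, which proves (b).
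\end{proof}

\begin{remark}
Take $\K=(-\infty,0]$ and $W_i=\{0\}$, and present the same affine functions $f_i:\B\to[-1,1]$ for $\lceil20/\eps\rceil$ rounds. In $O(nd/\eps)$ time we either refute the system $f_i(x)\le0$ over $\B$, or find a point (the average answer) that violates no constraint by more than $\eps$. The entropic methods of~\cite{Nem,Nes} take $O(nd\sqrt{\log n}/\eps)$ time for this task.
\end{remark}

\section{Smallest intersecting balls}\label{sec:sib}

Let $\Omega_1,\dots,\Omega_n\subset\R^d$ be nonempty, compact and convex. As in~\cite{ZT}, we assume that they have no common point. Let $D$ be the diameter of $\mathcal H=\conv(\bigcup_i\Omega_i)$, and let $\eps\in(0,1]$.

\begin{problem}[SIB]\label{prob:sib}
Minimize $r$ over $z\in\R^d$ and $v_i\in\Omega_i$, subject to $\|z-v_i\|\le r$ for all $i\in[n]$.
\end{problem}

The optimum $r^*$ is positive. It is attained at some center $z^*\in\mathcal H$, because projecting $z$ onto $\mathcal H$ increases no distance $\|z-v_i\|$. A \emph{$(1+\eps)$-approximate solution} is a feasible $(z,v_1,\dots,v_n,r)$ with $r\le(1+\eps)r^*$. The objects are accessed through the following subproblem.

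\begin{problem}[Batch]\label{prob:batch}
For given $h_1,\dots,h_n\in\R^d$, return a minimizer of $\ip{h_i}{\cdot}$ over $\Omega_i$ for each $i$.
\end{problem}

One batch yields points $\hat v_i\in\Omega_i$. Put $o=\hat v_1$ and $E=\max_i\|\hat v_i-o\|$, so that $r^*\le E\le D$. We work with a guess $\rho\ge E$ for the extent of the input. An \emph{escape} occurs when a batch returns a point outside $B(o,\rho)$, which proves $\rho<D$. Algorithm~\ref{alg:test} tests a candidate $\beta$ for the squared radius, and it is abandoned at the first escape.

\begin{algorithm}[t]
\caption{Test of the squared radius $\beta$, with tolerance $\delta$ and guess $\rho$}\label{alg:test}
\begin{algorithmic}[1]
\STATE $T\gets\lceil600\rho^2/\delta\rceil$, \ $z\gets o$, \ $v_i\gets\hat v_i$; start a balancing game with $\K=(-\infty,0]$, $W_i=\{0\}$
\FOR{$t=1,\dots,T$}
\STATE $g_{i,t}\gets v_i-z$; obtain $c_{i,t}\in\argmin_{c\in\Omega_i}\ip{g_{i,t}}{c}$ for all $i$ from one batch
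\STATE Define $\ell_{i,t}(y)=2\ip{g_{i,t}}{c_{i,t}-y}-\|g_{i,t}\|^2$
\STATE Play one round with $f_{i,t}(x)=\frac{t}{13\rho^2T}\big(\ell_{i,t}(o+\rho x)-\beta\big)$
\STATE \textbf{if} the player halts \textbf{then} run a batch with all $h_i=\nabla_x\Lambda$ and \textbf{return} ``$\beta<(r^*)^2$''
\STATE With $\theta_t=\frac2{t+1}$ and $y_t=o+\rho x_t$: \ $z\gets(1-\theta_t)z+\theta_ty_t$, \ $v_i\gets(1-\theta_t)v_i+\theta_tc_{i,t}$
\ENDFOR
\RETURN $(z,v_1,\dots,v_n)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $\rho\ge E$, $\beta\in[0,\rho^2]$ and $\delta\in(0,\rho^2]$. Algorithm~\ref{alg:test} uses $O(\rho^2/\delta)$ batches and $O(nd\rho^2/\delta)$ further time. Unless an escape occurs, it either correctly reports $\beta<(r^*)^2$, or returns $z$ and $v_i\in\Omega_i$ with $\|z-v_i\|^2\le\beta+\delta$ for all $i$.
\end{lemma}

\begin{proof}
Before an escape, the points $z,v_i,c_{i,t},y_t$ all lie in $B(o,\rho)$. On this ball $|\ell_{i,t}-\beta|\le8\rho^2+4\rho^2+\rho^2$, so \eqref{eq:norm} holds. The cost bounds follow from Theorem~\ref{thm:game}.

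\medskip
$(i)$ \emph{The player halts.}
For every $y\in\R^d$ and $v\in\Omega_i$, the choice of $c_{i,t}$ gives
\[
\ell_{i,t}(y)\le2\ip{g_{i,t}}{v-y}-\|g_{i,t}\|^2\le\|v-y\|^2 .
\]
In particular, $\ell_{i,t}(z^*)\le(r^*)^2$. By Theorem~\ref{thm:game}(b), the affine function $\Gamma(y)=\Lambda((y-o)/\rho,0)$ is a nonnegative combination of the functions $\ell_{i,t}-\beta$, and it is positive on $B(o,\rho)$. The last batch minimizes $\Gamma$ over each object. If there is no escape, all the minimizers lie in $B(o,\rho)$. Then $\Gamma$ is positive on every object, hence on $\mathcal H$, and hence at $z^*$. So $\beta<\ell_{i,t}(z^*)\le(r^*)^2$ for some $i$ and $t$.

\medskip
$(ii)$ \emph{The player answers all $T$ rounds.}
Fix $i$ and drop it from the notation. Let $g_{T+1}$ be the final value of $v_i-z$, and put $e_t=c_t-y_t$. Then $g_{t+1}=g_t+\theta_t(e_t-g_t)$, and expanding the square gives
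\[
\|g_{t+1}\|^2-\beta=(1-\theta_t)\big(\|g_t\|^2-\beta\big)+\theta_t\big(\ell_t(y_t)-\beta\big)+\theta_t^2\|e_t-g_t\|^2 .
\]
Multiply by $t(t+1)/2$ and sum over $t$. We have $\|e_t-g_t\|\le4\rho$ and $\frac{t(t+1)}2\theta_t^2\le2$. Using Theorem~\ref{thm:game}(a) in the second step,
\[
\frac{T(T+1)}2\big(\|g_{T+1}\|^2-\beta\big)\le\sum_{t=1}^Tt\big(\ell_t(y_t)-\beta\big)+32\rho^2T\le(20\cdot13+32)\rho^2T .
\]
Therefore $\|g_{T+1}\|^2\le\beta+584\rho^2/(T+1)\le\beta+\delta$. Each $v_i$ lies in $\Omega_i$ by convexity.
\end{proof}

\begin{theorem}\label{thm:main}
Let $R=D/r^*$, and suppose that Problem~\ref{prob:batch} can be solved in $O(S)$ time. A $(1+\eps)$-approximate solution of Problem~\ref{prob:sib} can be computed deterministically, without knowledge of $D$ or $r^*$, using $O(R^2/\eps)$ batches and $O(R^2(S+nd)/\eps)$ time.
\end{theorem}

\begin{proof}
$(i)$ \emph{The search.}
We maintain bounds $L\le(r^*)^2\le U$ and a feasible solution of radius $\sqrt U$. At the start $L=0$, $U=E^2$, $\rho=E$, and the solution is $(o,\hat v_1,\dots,\hat v_n,E)$. While $U>(1+\eps)^2L$, we run Algorithm~\ref{alg:test} with $\delta=(U-L)/3$ and $\beta=L+\delta$. After an escape we double $\rho$. After a report $\beta<(r^*)^2$ we set $L=\beta$. Otherwise we store the returned solution and set $U=\beta+\delta$. Lemma~\ref{lem:test} shows that the invariant is preserved, so the solution held at the end is $(1+\eps)$-approximate.

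\medskip
$(ii)$ \emph{Running time.}
The guess $\rho$ is doubled only when $\rho<D$, so always $\rho\le2D$. In every test,
\[
3\delta=U-L>\big(1-(1+\eps)^{-2}\big)U\ge\eps(r^*)^2/2 .
\]
Hence $\rho^2/\delta\le24R^2/\eps$ in every test. From one test to the next, $\rho^2/\delta$ is multiplied by $4$ or by $3/2$. So the search terminates, and the values $\rho^2/\delta$ sum to at most $72R^2/\eps$. Now apply the cost bounds of Lemma~\ref{lem:test}.
\end{proof}

When the objects have prox representations, they can serve as the private sets of the game. This gives a better dependence on $R$.

\begin{theorem}\label{thm:prox}
Suppose that each $\Omega_i$ has a prox representation of size at most a known $\Theta$, with step cost $O(P_i)$ as in Section~\ref{sec:game}, and let $P=\sum_iP_i$. Then a $(1+\eps)$-approximate solution of Problem~\ref{prob:sib} can be computed deterministically in $O\big(\frac{D+\Theta}{\eps r^*}(P+nd)\big)$ time.
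\end{theorem}

\begin{proof}
Take $\hat v_i=M_i(b_i^0)$, define $o$ and $E$ as before, and let $\rho=E+\Theta$. All objects lie in $B(o,\rho)$, and therefore so does $z^*$.

\medskip
$(i)$ \emph{Testing a radius.}
Given $\hat r\in[0,E]$ and $\delta\in(0,E]$, play $T=\lceil85\rho/\delta\rceil$ rounds with
\[
\K=\{(y,y_0)\in\R^d\times\R:\|y\|\le y_0\},\qquad
W_i=\frac{\Omega_i-o}{3\rho}\times\{0\},\qquad
f_{i,t}(x)=\frac{(-\rho x,\ \hat r)}{3\rho}.
\]
Each $W_i$ has a representation of size at most $1$, and \eqref{eq:norm} holds because $\sqrt5/3<1$.

If $\hat r\ge r^*$, an optimal solution gives $x\in\B$ and $u_i\in W_i$ with $f_{i,t}(x)+u_i\in\K$ for all $i,t$. Then $\Lambda(x,u)\le0$ for any multipliers in $\K^\circ$. So a halt proves $\hat r<r^*$.

If there is no halt, the averages of the answers correspond to a point $z$ and points $v_i\in\Omega_i$ with $\dist((v_i-z,\hat r),\K)\le60\rho/T$. The function $\|y\|-y_0$ is $\sqrt2$-Lipschitz and nonpositive on $\K$. Hence $\|v_i-z\|\le\hat r+60\sqrt2\rho/T\le\hat r+\delta$.

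\medskip
$(ii)$ \emph{The search.}
Start from $[L,U]=[0,E]$. While $U>(1+\eps)L$, test $\hat r=L+\delta$ with $\delta=(U-L)/3$, and set $L=\hat r$ or $U=\hat r+\delta$ according to the outcome. The tolerance shrinks by a factor $2/3$ each time, and it exceeds $\eps r^*/6$ in every test. The total number of rounds is thus $O(\rho/(\eps r^*))$.
\end{proof}

We now apply these theorems to the families of objects studied in~\cite{ZT}.

\subsection{Convex polytopes}\label{sec:poly}

Let $\Omega_i$ be the convex hull of distinct points $c_1,\dots,c_{m_i}$ with $N_i$ nonzero coordinates in total. Let $N=\sum_iN_i$ and $m=\max\{2,m_1,\dots,m_n\}$. A single point has a Euclidean representation of size $0$. Otherwise put $\zeta=\max_j\|c_j-c_1\|\le D$, let $Q$ be the probability simplex, and take
\[
M(b)=\sum_jb_jc_j,\qquad\varphi(b)=\zeta^2\sum_jb_j\ln b_j,\qquad b^0=(1/m_i,\dots,1/m_i).
\]
The set $Q'$ consists of the positive vectors. Since $\|M(a)-M(b)\|\le\zeta\|a-b\|_1$, Pinsker's inequality gives \eqref{eq:sc}. The size is at most $\zeta\sqrt{2\ln m_i}$. A prox step normalizes the vector $\tilde a_j=a_j\exp(-\ip h{c_j}/\zeta^2)$, so $P_i=O(N_i+d)$. The number $\zeta$ can be computed within the same time.

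\begin{corollary}
For convex polytopes, a $(1+\eps)$-approximate SIB can be found in $O(R\sqrt{\log m}\,(N+nd)/\eps)$ time.
\end{corollary}

\subsection{Reduced polytopes}\label{sec:red}

A reduced polytope adds the constraints $b_j\le\nu_i$, for some $\nu_i\in[1/m_i,1]$. Linear optimization fills the cheapest coordinates up to $\nu_i$, so linear-time selection gives $S=O(N+nd)$, as in~\cite[Section~4.2]{ZT}. We may also keep the representation above, with $Q$ restricted by the new constraints. The prox step becomes $b_j=\min\{\nu_i,\theta\tilde a_j\}$, where $\theta>0$ makes the sum equal to $1$. This monotone piecewise linear equation has $m_i$ breakpoints, and repeated halving at the median solves it in $O(m_i)$ time. Now $\zeta$ is bounded by the diameter $\bar D\ge D$ of all the generating points. Put $\bar R=\bar D/r^*$, and run the algorithms of Theorems~\ref{thm:main} and~\ref{thm:prox} side by side.

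\begin{corollary}
For reduced polytopes, a $(1+\eps)$-approximate SIB can be found in $O(\min\{R^2,\bar R\sqrt{\log m}\}(N+nd)/\eps)$ time.
\end{corollary}

\subsection{Segments, boxes and balls}\label{sec:ball}

Projection onto a line segment, an axis-aligned box or a ball takes $O(d)$ time. The Euclidean representation, with any base point, has size at most the diameter of the object. This diameter is at most $D$ and is also computable in $O(d)$ time.

\begin{corollary}
For segments, axis-aligned boxes and balls, a $(1+\eps)$-approximate SIB can be found in $O(Rnd/\eps)$ time.
\end{corollary}

\subsection{Ellipsoids}\label{sec:ell}

Let $\Omega_i=\{v:(v-c)^T\Sigma(v-c)\le1\}$ with $\Sigma$ positive definite. Let $q$ be the least power of two with $q\ge\log_2(2d)$, and put $\zeta^2=(\operatorname{tr}\Sigma^{-q})^{1/q}$. In terms of the spectral norm,
\[
\|\Sigma^{-1}\|\le\zeta^2\le2\|\Sigma^{-1}\|\le D^2 .
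\]
One inversion and $\log_2q$ squarings compute $\zeta$ in $O(d^\omega)$ time, for any constant $\omega$ above the matrix multiplication exponent. Take $Q=\Omega_i$, $M=\mathrm{id}$, $b^0=c$ and $\varphi(v)=\frac{\zeta^2}2(v-c)^T\Sigma(v-c)$. Then \eqref{eq:sc} holds and the size is at most $\zeta$. A prox step forms $a-\zeta^{-2}\Sigma^{-1}h$ and, if this point is outside $\Omega_i$, moves it radially toward $c$ until it reaches the boundary. Thus $P_i=O(d^2)$.

\begin{corollary}
For ellipsoids, a $(1+\eps)$-approximate SIB can be found in $O(nd^\omega+Rnd^2/\eps)$ time.
\end{corollary}

\section{Soft-margin SIB}\label{sec:soft}

Let $C\in[1/n,1]$ be a penalty parameter. The following problem was introduced in~\cite{ZT}.

\begin{problem}[Soft-SIB]\label{prob:soft}
Minimize $r+C\sum_i\xi_i$ over $z\in\R^d$, $v_i\in\Omega_i$, $r\ge0$ and $\xi\ge0$, subject to $\|z-v_i\|\le r+\xi_i$ for all $i\in[n]$.
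\end{problem}

We eliminate $r$ and $\xi$ by linear programming duality. For $a\in\R^n$, let
\[
\tau(a)=\min\Big\{r+C\sum_i\xi_i:\ r\ge0,\ \xi\ge0,\ r+\xi_i\ge a_i\Big\}
=\max\Big\{\ip pa:\ 0\le p_i\le C,\ \sum_ip_i\le1\Big\}.
\]
Selection solves both programs in $O(n)$ time. The function $\tau$ is convex and monotone, and $\tau(a+c\mathbf1)\le\tau(a)+c$ for $c\ge0$. The optimum of Problem~\ref{prob:soft} is $\alpha^*=\min_z\tau((\dist(z,\Omega_i))_i)$. As before it is attained at some $z^*\in\mathcal H$, and $0<\alpha^*\le E$.

\begin{theorem}\label{thm:soft}
Let $R=D/\alpha^*$. A feasible solution of Problem~\ref{prob:soft} with value at most $(1+\eps)\alpha^*$ can be computed deterministically using $O(R^2/\eps^2)$ batches and $O(R^2(S+nd)/\eps^2)$ time.
\end{theorem}

\begin{proof}
We use the standard bound for projected online gradient descent~\cite{Zin}. On a ball of radius $a$, started at the center, with gradients of norm at most $b$ and step size $a/(b\sqrt T)$, its regret after $T$ steps is at most $ab\sqrt T$.

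\medskip
$(i)$ \emph{Additive error $\delta$.}
Given $\rho\ge E$ and $\delta\in(0,\rho]$, put $T=\lceil9\rho^2/\delta^2\rceil$, $z_1=o$ and $g_{i,1}=0$. In step $t$, a batch gives minimizers $c_{i,t}$ of $\ip{g_{i,t}}\cdot$ over $\Omega_i$. Let $\ell_{i,t}(y)=\ip{g_{i,t}}{c_{i,t}-y}$, let $p_t$ attain the maximum in $\tau((\ell_{i,t}(z_t))_i)$, and put $\Gamma_t=\sum_ip_{i,t}\ell_{i,t}$. Update
\[
z_{t+1}=\Pi_{B(o,\rho)}\Big(z_t-\frac{\rho}{\sqrt T}\nabla\Gamma_t\Big),\qquad
g_{i,t+1}=\Pi_\B\Big(g_{i,t}+\frac{c_{i,t}-z_t}{2\rho\sqrt T}\Big).
\]
Let $z$, $v_i$ and $\Gamma$ be the averages over $t$ of $z_t$, $c_{i,t}$ and $\Gamma_t$. Finish with a batch in which all $h_i=\nabla\Gamma$.

Suppose that no escape occurs. Since $\|g_{i,t}\|\le1$, we have $\|\nabla\Gamma_t\|\le1$ and $\ell_{i,t}\le\dist(\cdot,\Omega_i)$. The final batch shows that $\min_{B(o,\rho)}\Gamma\le\min_{\mathcal H}\Gamma\le\Gamma(z^*)\le\alpha^*$. The regret bounds for $(g_{i,t})_t$ and $(z_t)_t$ therefore give
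\[
\|v_i-z\|\le\frac1T\sum_t\ell_{i,t}(z_t)+\frac{2\rho}{\sqrt T},\qquad
\frac1T\sum_t\Gamma_t(z_t)\le\alpha^*+\frac\rho{\sqrt T}.
\]
By the properties of $\tau$, the value $U=\tau((\|v_i-z\|)_i)$ of the resulting solution satisfies
\[
U\le\frac1T\sum_t\Gamma_t(z_t)+\frac{2\rho}{\sqrt T}\le\alpha^*+\delta .
\]

\medskip
$(ii)$ \emph{Unknown parameters.}
Start with $\rho=\delta=E$. After an escape, double $\rho$ and restart. After a complete run, stop if $\delta\le\eps U/2$, and otherwise halve $\delta$ and restart. On stopping, $U\le\alpha^*/(1-\eps/2)\le(1+\eps)\alpha^*$. Throughout, $\rho\le2D$ and $\delta\ge\eps\alpha^*/4$. Each restart multiplies $\rho^2/\delta^2$ by $4$, so there are $O(R^2/\eps^2)$ steps in all, each costing $O(S+nd)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{query} $(i,h)$ returns a minimizer of $\ip h\cdot$ over $\Omega_i$. Ties are broken by a fixed rule that is part of the instance. A batch consists of $n$ queries. We say that a randomized algorithm is an \emph{$(R,\eps)$-estimator} if, on every instance whose optimal value $\mathrm{opt}$ is at least $D/R$, it outputs a number in $[\mathrm{opt},(1+\eps)\mathrm{opt}]$ with probability at least $2/3$. It sees the objects only through queries, and its other computation is unrestricted.

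\begin{theorem}\label{thm:lower}
Let $R\ge4$, $0<\eps\le1/4$ and $d\ge2$. The worst-case expected number of queries of an $(R,\eps)$-estimator is
\begin{enumerate}
\item[(a)] $\Omega(n\min\{R^2/\eps,\ d\})$ for SIB, for every $n\ge2$;
\item[(b)] $\Omega(n\min\{R^2/\eps^2,\ d\})$ for Soft-SIB with $C=1/4$, for every $n\ge4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=R/2\ge2$, and let $e_0,\dots,e_k$ be coordinate vectors, where $1\le k\le d-1$ is chosen below.

\medskip
$(i)$ \emph{Hidden objects.}
For $\sigma\in\{\pm1\}^k$, define
\[
F_\sigma=\conv\{L\sigma_1e_1,\dots,L\sigma_ke_k\},\qquad G_\sigma=\conv(F_\sigma\cup\{0\}).
\]
Note that $\dist(0,F_\sigma)=L/\sqrt k$. For either set, a query $h$ is answered as follows. Scan the indices $j\in[k]$ in order of decreasing $|h_j|$, breaking ties by index. Return $L\sigma_je_j$ for the first $j$ with $\sigma_jh_j\le0$. This vertex has value $-L|h_j|\le0$, earlier vertices have positive value, and later ones have value at least $-L|h_j|$. So it is a minimizer over both sets. If the scan finds no such $j$, we say that the object is \emph{exposed}. In that case $G_\sigma$ returns $0$, and $F_\sigma$ returns its first minimizing vertex.

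Our instances consist of a few fixed points and $n'$ hidden objects with independent uniform sign vectors. In the \emph{null} instance every hidden object has the form $G_\sigma$. In the \emph{planted} instance, one of them, chosen uniformly and independently, is replaced by the corresponding $F_\sigma$. All objects will lie in $B(0,L)$, so $D\le R$. We will arrange that $\mathrm{opt}=1$ in the null instance and $\mathrm{opt}>1+\eps$ in the planted one.

\medskip
$(ii)$ \emph{Telling the instances apart.}
Let $X$ be the expected number of queries on the random null instance. Condition on the algorithm's coins and on all signs read by the scans so far. The unread signs are still independent and uniform, so each newly read sign ends the current scan with probability at least $1/2$. A query thus reads at most two new signs in conditional expectation, and the whole run reads at most $2X$ signs in expectation. An object can be exposed only when all its $k$ signs have been read. Hence the expected number of exposed objects is at most $2X/k$.

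With the same coins and signs, the null and planted runs coincide unless the null run exposes the chosen object. This has probability at most $2X/(n'k)$. The output is at most $1+\eps$ with probability at least $2/3$ in the null run, and with probability at most $1/3$ in the planted run. It follows that $X\ge n'k/6$.

\medskip
$(iii)$ \emph{SIB.}
Use the fixed point $2e_0$, with $n'=n-1$ and $k=\min\{d-1,\lfloor R^2/(64\eps)\rfloor\}\ge1$. Each $G_\sigma$ contains $0$ and has distance $2$ from $2e_0$, so the null instance has $r^*=1$. In the planted instance,
\[
r^*\ge\tfrac12\dist(2e_0,F_\sigma)=\sqrt{1+L^2/(4k)}\ge\sqrt{1+4\eps}>1+\eps .
\]

\medskip
$(iv)$ \emph{Soft-SIB.}
Use the fixed points $2e_0$, $-2e_0$ and $0$, with $n'=n-3$ and $k=\min\{d-1,\lfloor R^2/(128\eps^2)\rfloor\}\ge1$. For $C=1/4$, the value of a center $z$ is the average of its four largest distances to the objects. This is at least $\frac14(\|z-2e_0\|+\|z+2e_0\|)\ge1$, and in the null instance $z=0$ attains $1$. In the planted instance, every $z$ has value at least
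\[
\tfrac14\big(\|z-2e_0\|+\|z+2e_0\|+\|z\|+\dist(z,F_\sigma)\big)\ge1+\frac{L}{4\sqrt k}\ge1+\sqrt2\,\eps .
\]
In both cases, $X\ge n'k/6$ is the claimed bound.
\end{proof}

\section{Discussion}\label{sec:disc}

With access by linear optimization, SIB takes $\Theta(R^2/\eps)$ batches when $d\ge R^2/\eps$. Soft-SIB takes $\Theta(R^2/\eps^2)$ batches when $d\ge R^2/\eps^2$, in the worst case over $C$. Both counts are attained deterministically with $O(nd)$ further operations per batch. The two problems differ because SIB can be solved on squared distances, which are smooth, whereas Soft-SIB may charge linearly for a distance close to zero.

Several questions remain open. The lower bounds do not apply to explicitly given objects, and we do not claim that the corollaries of Section~\ref{sec:sib} are optimal. We have not determined the number of batches when $d$ is much smaller than $R^2/\eps$. It would also be interesting to extend the balancing strategy to the capped weights of Soft-SIB, and to obtain a bound linear in $R$, rather than $\bar R$, for reduced polytopes.

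\begin{thebibliography}{99}\small

\bibitem{ZT} J.~Zheng and T.-S.~Tan. Approximation algorithms for smallest intersecting balls. arXiv:2406.11369, 2024.

\bibitem{Gil} E.~G.~Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control} 4, 1966.

\bibitem{GJ} B.~G\"artner and M.~Jaggi. Coresets for polytope distance. In \emph{SoCG}, 2009.

\bibitem{BPW} G.~Braun, S.~Pokutta and R.~Weismantel. Alternating linear minimization: revisiting von Neumann's alternating projections. arXiv:2212.02933, 2022.

\bibitem{Yil} E.~A.~Y{\i}ld{\i}r{\i}m. Two algorithms for the minimum enclosing ball problem. \emph{SIAM J. Optim.} 19, 2008.

\bibitem{ALY} Z.~Allen-Zhu, Z.~Liao and Y.~Yuan. Optimization algorithms for faster computational geometry. In \emph{ICALP}, 2016.

\bibitem{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

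\bibitem{KOS} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}, 2022.

\bibitem{DN} N.~Doikov and Yu.~Nesterov. High-order optimization methods for fully composite problems. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{VDJF} M.-L.~Vladarean, N.~Doikov, M.~Jaggi and N.~Flammarion. Linearization algorithms for fully composite optimization. In \emph{COLT}, 2023. arXiv:2302.12808.

\bibitem{AGNR} N.~T.~An, D.~Giles, N.~M.~Nam and R.~B.~Rector. The log-exponential smoothing technique and Nesterov's accelerated gradient method for generalized Sylvester problems. arXiv:1303.7247, 2013.

\bibitem{Nes} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.

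\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.

\bibitem{BLLV} A.~Barakat, W.~Lin, J.~Lazarsfeld and A.~Varvitsiotis. Optimistic online learning in symmetric cone games. arXiv:2504.03592, 2025.

\bibitem{She} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem{Kor} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12, 1976.

\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{GW} C.~W.~Gear and D.~R.~Wells. Multirate linear multistep methods. \emph{BIT} 24, 1984.

\bibitem{YN} H.~Yu and M.~J.~Neely. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. arXiv:1604.02218, 2016.

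\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{BGP} G.~Braun, C.~Guzm\'an and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
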